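\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[linesnumbered,ruled,noend]{algorithm2e}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{abstraction}{Abstraction}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\hG}{\widehat{G}}
\newcommand{\hK}{\widehat{K}}
\newcommand{\hb}{\widehat{b}}
\newcommand{\tO}{\widetilde{O}}
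\newcommand{\reg}{\mathrm{reg}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\hgap}{\widehat{\mathrm{gap}}}

\title{Joint Value Estimation and Bidding under the Winner's Curse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An advertiser in repeated first-price auctions values an impression by its treatment effect, and sees only one of the two potential outcomes. The regret theory for the contextual version of this problem rests on unconfoundedness: given the context, the highest other bid (HOB) says nothing about the effect. This excludes the winner's curse. We remove the assumption, and let the $d$ coefficients of a linear treatment effect be an arbitrary bounded function of the rank of the HOB. When the HOB is always revealed, we show that this infinite-dimensional confounding costs only logarithmic factors. The regret is $\tO(\sqrt{dT})$ for both i.i.d.\ and linear HOBs, and the result extends to general function classes. With less feedback, the form of the confounding matters. For i.i.d.\ HOBs that are revealed only after a loss, the minimax regret is $\widetilde\Theta(d^{1/3}T^{2/3})$ under arbitrary dependence, and $\widetilde\Theta(d^{2/5}T^{3/5})$ when the effect increases with the HOB, as it does for affiliated values. We also determine both minimax rates under win-loss feedback.
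\end{abstract}

\section{Introduction}

Display advertising is sold largely through first-price auctions (FPAs). An advertiser in this market has to learn how its competitors bid, and also what an impression is worth. The worth of an impression is a treatment effect, since some users buy without seeing the ad \cite{LW22,WNC19}. Wen, Han and Zhou \cite{WHZ25} combined the two tasks into a regret minimization problem, called joint value estimation and bidding (JVEB). They obtained $\sqrt T$-type regret with a model for the treatment effect alone and with no overlap condition.

Their theory, like the identification results of \cite{WNC19}, assumes \emph{unconfoundedness}: given the advertiser's features, the treatment effect is independent of the highest other bid (HOB). However, competitors hold their own data about the user, and they bid more for users who are likely to respond. Cheap impressions then tend to be poor ones. This is the winner's curse, a central subject of auction theory \cite{MW82} and a recognized problem in ad exchanges \cite{ABM16}. Allowing for it raises three difficulties.
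\begin{itemize}
\item The average treatment effect becomes the wrong target. Suppose that the HOB is uniform on $[0,1]$ and the effect equals the HOB. A bidder who knows the average effect $1/2$ and shades it optimally bids $1/4$. She loses $1/32$ per auction compared with not bidding.
\item The right target is infinite-dimensional, since the effect may be different at every level of the HOB. Discretizing into $N$ levels and applying a standard contextual bandit bound gives $\sqrt{NdT}+T/N$, which is at best of order $T^{2/3}$.
\item If the HOB is hidden from the winner, the outcome of an ad is never seen together with the confounder.
\end{itemize}

This paper determines the minimax regret of JVEB under confounding, up to logarithmic factors. The contributions are as follows.
\begin{itemize}
\item \textbf{Confounding is free when the HOB is revealed.} We prove a regret bound $\tO(\sqrt{T\log\cN}+\sum_t\delta_t)$. Here $\cN$ is a covering number of the effect model \emph{at a single level of the HOB}, and $\delta_t$ is the error of any estimator of the HOB distribution. No regularity across levels is needed. Contexts and baseline outcomes may be chosen adaptively, and the baseline may also depend on the HOB. For linear effects and linear HOBs the bound is $\tO(\sqrt{dT})$, whereas \cite{WHZ25} obtain $\tO(d\sqrt T)$ under unconfoundedness.
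\item \textbf{The price of the winner's curse when the HOB is hidden.} We treat the censored, or semi-transparent, feedback that \cite{WHZ25} list as an open direction. For i.i.d.\ HOBs the minimax regret is $\widetilde\Theta(d^{1/3}T^{2/3})$ in general. It drops to $\widetilde\Theta(d^{2/5}T^{3/5})$ if the effect is monotone in the HOB, although no smoothness is assumed. Under binary feedback the two rates are $\widetilde\Theta(d^{1/3}T^{2/3})$ and $\widetilde\Theta(d^{2/5}T^{3/5}+T^{2/3})$.
\item \textbf{Algorithmic ideas.} With a revealed HOB, we run one regression for every dyadic interval of HOB ranks. Their errors add up to that of logarithmically many regressions, and a convex program turns their mutually inconsistent forecasts into a bid. With a hidden HOB, we show that $O(\eps^{-1/2})$ bids serve all monotone effects at accuracy $\eps$, and that these bids can be found at low regret.
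\end{itemize}

\subsection{Related Work}

\paragraph{Bidding in FPAs.} With known values and i.i.d.\ HOBs, the minimax regret is $\widetilde\Theta(T^{2/3})$ under binary feedback \cite{KL03,BGM23} and $\widetilde\Theta(\sqrt T)$ under censored feedback \cite{HZW20}. Linear contextual HOBs were studied in \cite{BFG23}.

\paragraph{Unknown valuation.} In \cite{WPR16,FPS18} the bidder sees her value only upon winning. The treatment effect formulation of \cite{WHZ25} has since been extended to second-price auctions \cite{WHH26} and to constrained bidders \cite{HWY26}. Apart from \cite{WHZ25}, the closest work is \cite{CCC24}. It allows arbitrary dependence between the value and the HOB, but has no contexts or baseline outcome, and its benchmark is a fixed bid. For i.i.d.\ data it finds the rate $\sqrt T$ with a revealed HOB and $T^{2/3}$ with a censored one. Under binary feedback it finds $T^{2/3}$ for smooth distributions and linear regret otherwise. Our results for arbitrary dependence attain these exponents against the best bid of each round, with the optimal dependence on $d$. To our knowledge, the monotone case is new even without contexts.

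\paragraph{Causal inference.} An auction assigns treatment by a threshold rule. The effect at a given rank of the HOB is therefore the marginal treatment effect of \cite{HV05}, and its average over an interval is a local average treatment effect \cite{IA94}. Randomized bids are used as instruments in \cite{LW22}. The role of the value conditional on a tie goes back to \cite{MW82}.

\paragraph{Bandit techniques.} Section~\ref{sec:full} follows the reduction of contextual bandits to regression \cite{FR20}. Its convex program is modeled on those of \cite{DHK11,SK22}. Its forecaster is a form of defensive forecasting \cite{VTS05}, and ignores small disagreements in the spirit of \cite{ACK24}. Section~\ref{sec:hidden} uses the layered elimination of \cite{Aue02,CLRS11}, as \cite{WHZ25} do, and cancels the baseline by randomization as in \cite{GTMK17,KWS18}. The count $\eps^{-1/2}$ is the classical one for approximating a convex curve by a polygon \cite{Dud74}.

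\subsection{Notations}
We write $[n]=\{1,\dots,n\}$, $a_+=\max\{a,0\}$ and $\|x\|_A=\sqrt{x^\top Ax}$. The length of an interval $I$ is $|I|$. For a distribution $p$, $p[a,a']$ is the mass of $[a,a']$. For a CDF $G$ on $[0,1]$, $G^{-1}(q)=\inf\{b\in[0,1]:G(b)\ge q\}$. A tilde on $O$ or $\Theta$ hides logarithmic factors. We assume that $T$ exceeds an absolute constant and that $d\le T$.

\subsection{Organization}
Section~\ref{sec:form} gives the model and the results. Section~\ref{sec:full} treats full-information feedback, and Section~\ref{sec:hidden} treats censored and binary feedback. The lemmas are proved in Appendix~\ref{app:lemmas} and the lower bounds in Appendix~\ref{app:lower}.

\section{Problem Formulation and Main Results}\label{sec:form}

Table~\ref{tab:rates} summarizes the results for linear effects and i.i.d.\ HOBs.

\begin{table}[h]
\centering
\caption{Minimax Regret under Confounding, up to Logarithmic Factors}\label{tab:rates}
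\smallskip
\begin{tabular}{lccc}
\toprule
Dependence on the HOB & Full-information & Censored & Binary\\
\midrule
Monotone & $\sqrt{dT}$ & $d^{2/5}T^{3/5}$ & $d^{2/5}T^{3/5}+T^{2/3}$\\
Arbitrary & $\sqrt{dT}$ & $d^{1/3}T^{2/3}$ & $d^{1/3}T^{2/3}$\\
\bottomrule
\end{tabular}

\smallskip
{\footnotesize\emph{Note:} Every entry is attained in polynomial time. Only the bottom right entry needs a bounded HOB density. The lower bounds hold when $T$ exceeds a polynomial in $d$.}
\end{table}

\subsection{Confounded JVEB Formulation}

In round $t\in[T]$ the bidder sees a context $x_t$ and bids $b_t\in[0,1]$. The round has a HOB $M_t$ and two potential outcomes $v_{t,1},v_{t,0}$, all in $[0,1]$. The bidder wins if $b_t\ge M_t$. She observes whether she won, and the outcome $Y_t$, which is $v_{t,1}$ after a win and $v_{t,0}$ after a loss. Her payoff is $r_t=Y_t-b_t\ind[b_t\ge M_t]$.

Let $\E_t$ denote expectation given the past and $x_t$. Under this conditioning, the triple $(M_t,v_{t,0},v_{t,1})$ is independent of the bidder's fresh randomness. \emph{No independence is assumed within the triple.} Unless stated otherwise, the context and the law of the triple may depend on the past.

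Let $G_t$ be the conditional CDF of $M_t$. We assume throughout that it has no atoms, so the \emph{rank} $U_t=G_t(M_t)$ is uniform on $[0,1]$. Define the gain curve
\[
K_t(q)=\E_t\big[(v_{t,1}-v_{t,0})\ind[U_t\le q]\big],
\]
and write $K_t(I)=K_t(a')-K_t(a)$ for $I=(a,a']$. The curve $K_t$ is $1$-Lipschitz. The events $\{M_t\le b\}$ and $\{U_t\le G_t(b)\}$ agree almost surely, so the expected payoff of a bid is
\begin{equation}\label{eq:payoff}
\bar r_t(b)=K_t(G_t(b))-b\,G_t(b)+\E_t[v_{t,0}].
\end{equation}
Let $\reg_t(b)=\max_{b'\in[0,1]}\bar r_t(b')-\bar r_t(b)$, which lies in $[0,2]$. The regret of a policy $\pi$ is $R(\pi)=\E\sum_t\reg_t(b_t)$. Thus the benchmark knows the joint law in every round and corrects fully for the winner's curse.

\begin{assumption}[Linear model]\label{ass:lin}
We have $x_t\in\R^d$, $\|x_t\|_2\le1$ and $\E_t[v_{t,1}-v_{t,0}\mid U_t=u]=\theta(u)^\top x_t$, where $\theta:[0,1]\to\R^d$ is an unknown measurable function with $\|\theta(u)\|_2\le1$.
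\end{assumption}

The model of \cite{WHZ25} has a constant $\theta(\cdot)$. Another example is the selection model in which both $v_{t,1}-v_{t,0}$ and $M_t$ are linear in $x_t$ plus noise, and the noise pairs are i.i.d.\ with an arbitrary joint law. After an intercept is appended, it satisfies the assumption up to a constant in the norm bound. Under full-information feedback we can go beyond linear models.

\begin{assumption}[General model]\label{ass:gen}
There is a known class $\cF$ of functions with values in $[-1,1]$ such that, for every interval $I\subseteq[0,1]$ of positive length, some $f_I\in\cF$ satisfies $\E_t[v_{t,1}-v_{t,0}\mid U_t\in I]=f_I(x_t)$ for all $t$.
\end{assumption}

Let $\cN\ge2$ bound the size of a $1/T$-cover of $\cF$ in the supremum norm. Assumption~\ref{ass:lin} implies Assumption~\ref{ass:gen} with $\log\cN\le d\log(3T)$, by averaging $\theta(\cdot)$ over $I$.

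A model for the average effect alone would not suffice. Let $M_t$ be uniform and $v_{t,1}-v_{t,0}=\sigma_t\,\mathrm{sign}(1/2-M_t)$, for hidden signs $\sigma_t$ drawn uniformly in advance. Every average effect is zero. The benchmark gains $1/4$ over not bidding whenever $\sigma_t=1$, and no learner gains anything on average. The regret is therefore at least $T/8$.

The next two assumptions are used only when the HOB is hidden.

\begin{assumption}[Independent rounds and i.i.d.\ HOBs]\label{ass:iid}
The contexts are fixed in advance, the triples $(M_t,v_{t,0},v_{t,1})$ are independent across $t$, and $G_t\equiv G$ for an unknown $G$.
\end{assumption}

\begin{assumption}[Monotone dependence]\label{ass:mono}
For every $t$, the function $u\mapsto\theta(u)^\top x_t$ is nondecreasing.
\end{assumption}

Under Assumption~\ref{ass:iid} the law of the baseline $v_{t,0}$ may still vary freely with $t$. Assumption~\ref{ass:mono} says that a higher competing bid is good news about the impression. It holds when the effect and the HOB are affiliated given the context \cite{MW82}, and in particular under unconfoundedness.

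\subsection{HOB Feedback and Estimation}

We consider three kinds of feedback.
\begin{itemize}
\item \emph{Full-information}: $M_t$ is revealed after every round.
\item \emph{Censored}: $M_t$ is revealed only after a loss, as when the winning bid is published.
\item \emph{Binary}: $M_t$ is never revealed.
\end{itemize}
Under full-information feedback we follow \cite{WHZ25} and treat HOB estimation as a black box.

\begin{abstraction}[HOB estimation oracle]\label{abs:hob}
Before bidding in round $t$, the bidder receives a CDF $\hG_t$ on $[0,1]$ and a number $\delta_t\ge0$, both computed from the past and $x_t$. With probability at least $1-1/T$, we have $\|\hG_t-G_t\|_\infty\le\delta_t$ for all $t$.
\end{abstraction}

This is weaker than the Bernstein-type Abstraction~1 of \cite{WHZ25}. An oracle of that type, with their error parameter $\Delta$, yields one of ours with $\sum_t\delta_t\le2\sqrt{\Delta T}$.

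\subsection{Main Results}

\subsubsection{Full-information HOB Feedback}

\begin{theorem}[Upper bound I]\label{thm:full}
Under full-information feedback, Abstraction~\ref{abs:hob} and Assumption~\ref{ass:gen}, there is a policy with
\[
R(\pi)=O\Big(\sqrt{T\log\cN}\,\log^{3/2}T+\log T\cdot\E\sum_{t=1}^T\delta_t\Big).
\]
\end{theorem}

In the linear model this is $\tO(\sqrt{(d+\Delta)T})$. Theorem~2.5 of \cite{WHZ25} gives $\tO(\sqrt{\Delta dT})$, and assumes unconfoundedness, independent rounds and a bounded HOB density.

\paragraph{Linear HOBs.} Suppose that $M_t=\varphi^\top x_t+\eta_t$, and that the pairs $(x_t,M_t)$ satisfy Assumptions 2.3, 2.4 and 2.6 of \cite{WHZ25} (independent rounds, bounded density and regular i.i.d.\ noise). Their Lemma~2.7 gives an oracle with $\Delta=\tO(d)$. The conclusion of that lemma involves only these pairs, so it holds whatever the outcomes are. Theorem~\ref{thm:full} then gives regret $\tO(\sqrt{dT})$.

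\paragraph{I.i.d.\ HOBs.} The policy of Theorem~\ref{thm:full} enumerates a cover of $\cF$. For i.i.d.\ HOBs, ordinary regression can replace the enumeration. A \emph{regression oracle} is a deterministic online algorithm that predicts in $[-1,1]$ and has square-loss regret at most $R_{\rm sq}\ge1$ against $\cF$, on every sequence of at most $T$ examples with labels in $[-2,2]$.

\begin{theorem}[Upper bound II]\label{thm:oracle}
Under full-information feedback and Assumption~\ref{ass:gen}, suppose that $G_t\equiv G$ is unknown. There is a policy with $R(\pi)=O(\sqrt{TR_{\rm sq}}\,\log^2T)$ that uses $\mathrm{poly}(T)$ time and $\mathrm{poly}(T)$ calls to a regression oracle.
\end{theorem}

In the linear model, the online Newton step has $R_{\rm sq}=O(d\log T)$ \cite{HAK07}. This gives $\tO(\sqrt{dT})$ regret in polynomial time. The rate is optimal, because for $T\ge d^2$ the regret is $\Omega(\sqrt{dT})$ even with a known $G$ and no confounding \cite[Theorem~2.8]{WHZ25}.

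\subsubsection{Censored and Binary HOB Feedback}

\begin{theorem}[Upper bound III]\label{thm:arb}
Under Assumptions~\ref{ass:lin} and~\ref{ass:iid}, there is a polynomial-time policy with regret $\tO(d^{1/3}T^{2/3})$ under censored feedback. If $G$ is $L$-Lipschitz for a known $L$, there is one with regret $\tO((Ld)^{1/3}T^{2/3})$ under binary feedback.
\end{theorem}

\begin{theorem}[Upper bound IV]\label{thm:mono}
Under Assumptions~\ref{ass:lin}, \ref{ass:iid} and~\ref{ass:mono}, there are polynomial-time policies with
\[
R(\pi)=\begin{cases}\tO(d^{2/5}T^{3/5})&\text{under censored feedback,}\\[2pt]
\tO(d^{2/5}T^{3/5}+T^{2/3})&\text{under binary feedback.}\end{cases}
\]
\end{theorem}

The second bound improves the rate $d^{1/3}T^{2/3}$ of \cite[Theorem~2.10]{WHZ25} in that paper's own model. A remark there suggests that $d^{1/3}T^{2/3}$ is optimal, by splitting the horizon into $d$ independent problems. That argument does not apply to i.i.d.\ HOBs, since the $d$ problems share one $G$. The next theorem shows that the rate does become optimal under arbitrary confounding.

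\begin{theorem}[Lower bounds]\label{thm:lower}
There is an absolute constant $C$ such that the following holds for $d\ge2$. Consider instances satisfying Assumptions~\ref{ass:lin} and~\ref{ass:iid}, with $v_{t,0}\equiv0$ and a $16$-Lipschitz $G$. The worst-case regret of every policy is
\begin{enumerate}
\item[(i)] $\Omega(d^{1/3}T^{2/3})$ under censored or binary feedback, if $T\ge Cd^7$;
\item[(ii)] $\Omega(d^{2/5}T^{3/5})$ under censored or binary feedback and Assumption~\ref{ass:mono}, if $T\ge Cd^{7/2}$;
\item[(iii)] $\Omega(T^{2/3})$ under binary feedback and Assumption~\ref{ass:mono}, if $T\ge C$.
\end{enumerate}
\end{theorem}

In (i) and (ii) the distribution $G$ is known, so the difficulty comes from the dependence of the effect on the HOB. Part (iii) is essentially the bound of \cite{KL03,BGM23}, and is included for completeness.

\section{Full-information HOB Feedback}\label{sec:full}

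Let $J=\lceil\log_2T\rceil$ and $\cQ=\{0,2^{-J},2\cdot2^{-J},\dots,1\}$. The algorithm chooses a rank $q\in\cQ$ and bids $\hb_t(q)=\hG_t^{-1}(q)$. Define the surrogate payoff $\psi_t(q)=K_t(q)-q\,\hb_t(q)$.

Call round $t$ \emph{accurate} if $\|\hG_\tau-G_\tau\|_\infty\le\delta_\tau$ for all $\tau\le t$. This event is determined before the bid of round $t$. We write $\sum_t'$ for a sum over accurate rounds. The other rounds contribute at most $2$ to the expected regret.

\begin{lemma}[Bidding by rank]\label{lem:rank}
In an accurate round, every $q\in\cQ$ satisfies $|G_t(\hb_t(q))-q|\le\delta_t$ and
\[
\reg_t(\hb_t(q))\le\max_{z\in\cQ}\psi_t(z)-\psi_t(q)+4\delta_t+2/T.
\]
\end{lemma}

\subsection{Local Effect Estimators}

The inverse propensity estimator with propensity $G_t(b)$ has mean $\E_t[v_{t,1}\mid M_t\le b]-\E_t[v_{t,0}\mid M_t>b]$. Under confounding, it compares two different populations of users. We compare wins and losses at the same HOB instead.

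The bidder draws $q_t$ and $q_t'$ independently from a distribution $P_t$ on $\cQ$, and bids $\hb_t(q_t)$. Let $\cI$ be the family of dyadic intervals $(a,a']\subseteq(0,1]$ of lengths $1,1/2,\dots,2^{-J}$. The round \emph{covers} $I=(a,a']$ if one draw is at most $a$ and the other is at least $a'$. This has probability
\[
w_t(I)=2P_t[0,a]\,P_t[a',1].
\]
Given that $I$ is covered, $Z_t=\mathrm{sign}(q_t-q_t')$ is a fair sign, independent of $(M_t,v_{t,0},v_{t,1})$. If in addition $\hb_t(a)<M_t\le\hb_t(a')$, the bidder wins exactly when $Z_t=1$. For a covered interval, define the label
\begin{equation}\label{eq:label}
y_t(I)=2Z_tY_t\,\ind[\hb_t(a)<M_t\le\hb_t(a')].
\end{equation}
Its conditional mean is $K_t(I')$, where $I'=(G_t(\hb_t(a)),G_t(\hb_t(a'))]$. By Lemma~\ref{lem:rank}, in an accurate round,
\begin{equation}\label{eq:moments}
\big|\E_t[y_t(I)\mid I\text{ covered}]-K_t(I)\big|\le2\delta_t,\qquad
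\E_t[y_t(I)^2\mid I\text{ covered}]\le4(|I|+2\delta_t).
\end{equation}

\subsection{Base Forecasters}

Each $I\in\cI$ has its own forecaster, which predicts $\hK_t(I)$ before the bid and is updated when $I$ is covered. We measure its error beyond the error of the HOB estimate:
\[
e_t(I)=\big(|\hK_t(I)-K_t(I)|-\rho_t\big)_+,\qquad\rho_t=8\delta_t+2/T.
\]
We need a known number $\cE\ge1$ such that
\begin{equation}\label{eq:budget}
\E{\sum_t}'w_t(I)\,e_t(I)^2\le|I|\,\cE\qquad\text{for every }I\in\cI.
\end{equation}
The factor $|I|$ is the important part. There are $\Theta(T)$ intervals, but their lengths sum to only $J+1$.

The labels are biased, and a square-loss guarantee would charge this bias to every interval. The following forecaster avoids that. Let
\[
\mu_t=2\delta_t+1/T,\qquad\mathsf{s}_t(a)=\mathrm{sign}(a)(|a|-\mu_t)_+.
\]
Keep weights $\omega(f)$ on a $[-1,1]$-valued $1/T$-cover of $\cF$, starting from the uniform distribution. Predict a solution $\hK_t(I)\in[-|I|,|I|]$ of
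\begin{equation}\label{eq:balance}
\sum_f\omega(f)\,\mathsf{s}_t\big(|I|f(x_t)-\hK_t(I)\big)=0,
\end{equation}
which exists by the intermediate value theorem. If $I$ is covered, update
\begin{equation}\label{eq:update}
\omega(f)\leftarrow\omega(f)\left(1+\frac{\mathsf{s}_t\big(|I|f(x_t)-\hK_t(I)\big)\,\big(y_t(I)-\hK_t(I)\big)}{52|I|}\right).
\end{equation}

\begin{lemma}[General HOBs]\label{lem:bet}
The forecaster \eqref{eq:balance}--\eqref{eq:update} satisfies \eqref{eq:budget} with $\cE=104\log\cN$.
\end{lemma}

For i.i.d.\ HOBs, we freeze the HOB estimate so that each forecaster has a fixed target. In the epoch $2^i\le t<2^{i+1}$, let $\hG_t$ be the empirical CDF of the HOBs from earlier epochs (any CDF for $i=0$), and let $\delta_t=\min\{1,2\sqrt{2^{-i}\log T}\}$. Abstraction~\ref{abs:hob} holds by the Dvoretzky--Kiefer--Wolfowitz inequality. In each epoch, give every $I$ a fresh copy of the regression oracle, and let $\hK_t(I)$ be $|I|$ times its prediction at $x_t$. Feed it the example $(x_t,2Z_tY_t)$ when $I$ is covered and the indicator in \eqref{eq:label} equals one.

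\begin{lemma}[I.i.d.\ HOBs]\label{lem:sq}
If $G_t\equiv G$, this forecaster satisfies \eqref{eq:budget} with $\cE=2(J+1)R_{\rm sq}$.
\end{lemma}

\subsection{From Inconsistent Forecasts to a Bid}

The forecast for an interval need not be the sum of the forecasts for its halves. So there is no estimated payoff to maximize, and we work with pairwise comparisons. For $q<z$ in $\cQ$, let $\cD(q,z)=\cD(z,q)$ be the partition of $(q,z]$ into maximal members of $\cI$. It has at most $2J$ parts. Estimate $\psi_t(z)-\psi_t(q)$ by
\[
D_t(q,z)=\sum_{I\in\cD(q,z)}\hK_t(I)-z\,\hb_t(z)+q\,\hb_t(q).
\]
Set $D_t(z,q)=-D_t(q,z)$, $D_t(q,q)=0$ and $\cD(q,q)=\varnothing$. For a distribution $p$ on $\cQ$, define
\[
\Gamma_p(z)=\frac1{1/T+p[0,z]}+\frac1{1/T+p[z,1]}.
\]
This quantity controls the variance of comparisons with $z$. It is small as soon as $p$ has mass on both sides of $z$, even if $p$ has no mass near $z$.

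\begin{lemma}[Design]\label{lem:design}
For every $\eta\in[1/T,T]$, one can find in polynomial time a distribution $p$ on $\cQ$ with
\begin{equation}\label{eq:design}
\sum_qp(q)D_t(q,z)+\eta\,\Gamma_p(z)\le3\eta\log(1+T)\qquad\text{for all }z\in\cQ.
\end{equation}
\end{lemma}

\begin{algorithm}[h]
\caption{Bidding under full-information HOB feedback}\label{alg:full}
\textbf{Input:} HOB oracle, one forecaster for each $I\in\cI$, parameter $\eta=\sqrt{\cE\log T/T}$.\\
\For{$t=1$ \KwTo $T$}{
Observe $x_t$. Obtain $(\hG_t,\delta_t)$ and the forecasts $\hK_t(I)$.\\
Find $p_t$ satisfying \eqref{eq:design}. Add mass $1/T$ at each of $0$ and $1$, and normalize to get $P_t$.\\
Draw $q_t,q_t'\sim P_t$ independently. Bid $\hb_t(q_t)$ and observe $M_t$ and $Y_t$.\\
Update the forecasters of the covered intervals.
}
\end{algorithm}

\subsection{Regret Upper Bound}

\begin{proof}[Proof of Theorems~\ref{thm:full} and~\ref{thm:oracle}]
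We may assume $\cE\le T$, since the bounds are trivial otherwise. Fix an accurate round, drop the index $t$, and let $z$ maximize $\psi$ over $\cQ$. Let $\lambda_I$ be the probability that $I\in\cD(q,z)$ when $q\sim p$. Then $\sum_I\lambda_I\le2J$, and
\begin{equation}\label{eq:step}
\psi(z)-\sum_qp(q)\psi(q)\le\sum_qp(q)D(q,z)+\sum_I\lambda_Ie(I)+2J\rho.
\end{equation}
An interval $I=(a,a']$ with $\lambda_I>0$ lies on one side of $z$. Suppose $a'\le z$. Then $I\in\cD(q,z)$ forces $q\le a$, so $\lambda_I\le p[0,a]\le2P[0,a]$. Also $P[a',1]\ge P[z,1]\ge(1/T+p[z,1])/2$. Hence
\[
w(I)\ge\frac{\lambda_I}{2\Gamma_p(z)}.
\]
The case $a\ge z$ is symmetric. It follows that $\sum_I\lambda_I^2/w(I)\le4J\,\Gamma_p(z)$. By the AM--GM inequality,
\[
\sum_I\lambda_Ie(I)\le\frac{\eta}{4J}\sum_I\frac{\lambda_I^2}{w(I)}+\frac J\eta\sum_Iw(I)e(I)^2
\le\eta\,\Gamma_p(z)+\frac J\eta\sum_Iw(I)e(I)^2.
\]
Insert this into \eqref{eq:step} and apply \eqref{eq:design}. Replacing $p$ by $P$ costs $O(1/T)$. By Lemma~\ref{lem:rank},
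\[
\E_t[\reg_t(b_t)]\le3\eta\log(1+T)+\frac J\eta\sum_Iw_t(I)e_t(I)^2+O\big(J(\delta_t+1/T)\big).
\]
Sum over accurate rounds, and use \eqref{eq:budget} with $\sum_I|I|=J+1$:
\[
R(\pi)\le3\eta T\log(1+T)+\frac{J(J+1)\cE}{\eta}+O\Big(J+J\,\E\sum_t\delta_t\Big)
=O\Big(\sqrt{T\cE}\,\log^{3/2}T+\log T\cdot\E\sum_t\delta_t\Big).
\]
Lemma~\ref{lem:bet} now gives Theorem~\ref{thm:full}. Lemma~\ref{lem:sq} gives Theorem~\ref{thm:oracle}, since there $\sum_t\delta_t=O(\sqrt{T\log T})$.
\end{proof}

\section{Censored and Binary HOB Feedback}\label{sec:hidden}

Assumptions~\ref{ass:lin} and~\ref{ass:iid} hold throughout this section. The label \eqref{eq:label} is no longer observable, so we compare bids through their payoffs. The regret then depends on how many different bids have to be compared.

Our algorithms are \emph{pipelines}. A pipeline is an ordered list of modules. Each round passes through the modules in order, until one of them \emph{claims} it and bids. Only that module sees the feedback, and no module receives information from a later one. As in \cite{Aue02}, this structure keeps the regression noise independent of the design.

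\subsection{Base Algorithm}

Fix a finite bid set $\cB$. For $b,b'\in\cB$, let
\[
\phi_t(b,b')=(\mathbf e_b-\mathbf e_{b'})\otimes(x_t,1),\qquad
\vartheta_b=\Big(\int_0^{G(b)}\theta(u)\,du,\ -b\,G(b)\Big),
\]
where the $\mathbf e_b$ are the coordinate vectors of $\R^{\cB}$. Let $\vartheta$ stack the vectors $\vartheta_b$. By \eqref{eq:payoff},
\begin{equation}\label{eq:pair}
\bar r_t(b)-\bar r_t(b')=\vartheta^\top\phi_t(b,b').
\end{equation}

\begin{algorithm}[h]
\caption{One elimination stage with accuracy $\alpha$}\label{alg:stage}
\textbf{Initialize:} $A=\mathrm{Id}/|\cB|$, $g=0$, $\beta=\sqrt2+\sqrt{8\log(2T^4|\cB|^2)}$.\\
\textbf{Input in round $t$:} a set $B\subseteq\cB$.\\
\eIf{some $b,b'\in B$ have $\beta\|\phi_t(b,b')\|_{A^{-1}}>\alpha$}{
Claim the round, take the first such pair, and put $\phi=\phi_t(b,b')$.\\
Draw a fair sign $Z_t$. Bid $b$ if $Z_t=1$ and $b'$ otherwise.\\
Update $A\leftarrow A+\phi\phi^\top$ and $g\leftarrow g+2Z_tr_t\phi$.
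}{
Output $\{b\in B:\ \phi_t(b',b)^\top A^{-1}g\le2\alpha\text{ for all }b'\in B\}$.
}
\end{algorithm}

For $\eps\in[1/T,3]$, let $\textsc{Filter}(\eps)$ be a chain of such stages with accuracies $2^j\eps,2^{j-1}\eps,\dots,\eps$. Here $j\ge0$ is the least integer with $2^j\eps\ge1$. Each stage is a module and passes its output to the next.

\begin{lemma}[Filter]\label{lem:filter}
Let $\textsc{Filter}(\eps)$ be part of a pipeline, with $\cB$ fixed in advance or by earlier modules. With probability at least $1-T^{-2}$, the following holds. Suppose that every input contains a bid with $\reg_t(b)\le\eps$. Then:
\begin{enumerate}
\item[(1)] every output contains all such bids of its input, and contains only bids with $\reg_t(b)\le4\eps$;
\item[(2)] if the inputs of all rounds together contain at most $N$ distinct bids, the rounds claimed by the filter have total regret $\tO(Nd/\eps)$.
\end{enumerate}
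\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:arb}]
Suppose that $0\in\cB$, and that consecutive points of $G(\cB)\cup\{1\}$ are at most $\eps$ apart. Rounding a bid down to $\cB$ lowers its gain by at most $\eps$ and does not raise its payment. So in every round $\cB$ contains a bid with regret at most $\eps$.

Under censored feedback, bid $0$ in the first $n=\lceil4\eps^{-1}\log T\rceil$ rounds, and let $\cB$ consist of $0$ and the observed HOBs. Their ranks are i.i.d.\ uniform, so the condition fails with probability at most $(n+1)(1-\eps)^n\le T^{-2}$. Under binary feedback, take a uniform grid with spacing $\eps/L$.

In each remaining round, pass $\cB$ to $\textsc{Filter}(\eps)$. If the round is not claimed, bid any element of the output. By Lemma~\ref{lem:filter}, the regret is $\tO(d|\cB|/\eps+\eps T)$. Take $\eps=(d/T)^{1/3}$ in the first case and $\eps=(Ld/T)^{1/3}$ in the second. The bound is trivial if $\eps>1$ or $n\ge T$.
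\end{proof}

\subsection{Pivotal Values}

We now add Assumption~\ref{ass:mono}, which makes every $K_t$ convex. Let $\eps_s=2^{1-s}$ for $s=0,\dots,S$, where $S\ge1$, and put $\eps=\eps_S$. We use the bid grid $\cB=\eps\mathbb Z\cap[0,1]$ and the value grid $\cV=\eps\mathbb Z\cap[-1,1]$. Define
\[
V(v)=\max_{b\in\cB}G(b)(v-b),\qquad\gap_v(b)=V(v)-G(b)(v-b).
\]
Thus $\gap_v(b)$ is the regret on $\cB$ of an \emph{unconfounded} bidder with value $v$. It is nonnegative and convex in $v$, and it does not depend on the round.

\begin{lemma}[Pivotal value]\label{lem:pivot}
For every $t$ there is $v_t^\circ\in\cV$ such that $\reg_t(b)\le\gap_{v_t^\circ}(b)+2\eps$ for all $b\in\cB$.
\end{lemma}

Up to rounding, $v_t^\circ$ is the treatment effect given that the HOB ties with the optimal bid. The lemma shows that a set of bids that serves all private values also serves all monotone effects.

Such a set depends on $G$. Estimating $G$ in advance would take $\eps^{-2}$ costly rounds, which is $T^{4/5}$ at the accuracy $\eps=T^{-2/5}$. We therefore refine the set gradually, and sample the HOB only with bids that are certified to be nearly optimal in the current round.

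\subsection{A Tree of Candidate Bids}

A \emph{node} $\nu$ at level $s$ consists of a run $\cV_\nu$ of consecutive points of $\cV$ and a set $B_\nu\subseteq\cB$ of \emph{candidates}. It is \emph{valid} if
\begin{equation}\label{eq:valid}
\min_{b\in B_\nu}\gap_v(b)=0\quad\text{and}\quad\max_{b\in B_\nu}\gap_v(b)\le\eps_s\qquad\text{for all }v\in\cV_\nu.
\end{equation}
The root $(\cV,\cB)$ is valid at level $0$, because all gaps are at most $2$.

\paragraph{Probes.} For $s<S$, let $\xi_s=\eps_{s+1}/32$ and $m_s=\lceil3\xi_s^{-2}\log T\rceil$. Certain rounds will be level-$s$ \emph{probes}. A probe with bid $b$ gives the sample $\ind[M_t\le b]$ to $b$. Under censored feedback, it also gives the sample $\ind[M_t\le b']$ to every $b'>b$. Let $\hG^{(s)}(b)$ be the mean of the first $m_s$ level-$s$ samples of $b$. Whether a round gives a sample to $b$ is decided before $M_t$ is drawn, so these samples are i.i.d. By Hoeffding's inequality, with probability at least $1-T^{-2}$,
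\begin{equation}\label{eq:probe}
|\hG^{(s)}(b)-G(b)|\le\xi_s\qquad\text{whenever }\hG^{(s)}(b)\text{ is defined.}
\end{equation}

\paragraph{Splitting.} A node $\nu$ at level $s<S$ can be split once $\hG^{(s)}$ is defined on all of $B_\nu$. For $v\in\cV_\nu$ and $b\in B_\nu$, put
\[
\hgap_v(b)=\max_{b'\in B_\nu}\hG^{(s)}(b')(v-b')-\hG^{(s)}(b)(v-b),\qquad
\widehat B(v)=\{b\in B_\nu:\hgap_v(b)\le4\xi_s\}.
\]
Call a run \emph{compatible} if $\hgap_v(b)\le28\xi_s$ for all $v,v'$ in the run and all $b\in\widehat B(v')$. Single points are compatible. Partition $\cV_\nu$ from left to right, each time taking the longest compatible run. Each run becomes a child of $\nu$. Its candidate set is the union of $\widehat B(v)$ over the run.

\begin{lemma}[Size of the tree]\label{lem:tree}
Under \eqref{eq:probe}, all nodes are valid, and the number $N_s$ of nodes ever created at level $s$ is $O(\eps_s^{-1/2})$.
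\end{lemma}

\paragraph{Sentinels.} A node may have many candidates, but four of them certify the rest. Let $\nu$ be at level $s\ge1$, and let $c$ be the midpoint of the range of $\hG^{(s-1)}$ on $B_\nu$. Consider the candidates with $\hG^{(s-1)}(b)\le c$, and those with $\hG^{(s-1)}(b)\ge c$. In each of these two sets, choose one minimizer and one maximizer of $\hG^{(s-1)}$. These bids are the \emph{sentinels} of $\nu$.

\begin{lemma}[Four bids certify a node]\label{lem:sentinel}
Assume \eqref{eq:probe}, and let $\nu$ be at level $s\ge1$. If every sentinel of $\nu$ has $\reg_t\le\gamma$, then every $b\in B_\nu$ has $\reg_t(b)\le2\gamma+8\eps_s$.
\end{lemma}

\subsection{Master Algorithm and Regret Analysis}

\begin{algorithm}[h]
\caption{Master algorithm under monotone dependence}\label{alg:master}
\textbf{Initialize:} the root, and a copy of $\textsc{Filter}(3\eps_s)$ for each $s\in[S]$.\\
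\For{$t=1$ \KwTo $T$}{
Observe $x_t$ and set $\cA\leftarrow\{\text{root}\}$.\\
\For{$s=0$ \KwTo $S$}{
\If{$s\ge1$}{
Pass the sentinels of the nodes in $\cA$ to the level-$s$ filter. If it bids, end the round.\\
Remove from $\cA$ every node that has a sentinel missing from the output.
}
\If{$s=S$}{Bid any candidate of a node in $\cA$ (or $0$ if $\cA$ is empty), and end the round.}
\If{some $\nu\in\cA$ has a candidate with fewer than $m_s$ level-$s$ samples}{
Bid the lowest such candidate of $\nu$ as a level-$s$ probe, and end the round.
}
Split the nodes of $\cA$ that are not yet split. Replace $\cA$ by the children of its nodes.
}
}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:mono}]
Algorithm~\ref{alg:master} is a pipeline. Its modules are the level-$0$ probes and splits, the stages of the level-$1$ filter, the level-$1$ probes and splits, and so on. We work on the event that \eqref{eq:probe} holds and that Lemma~\ref{lem:filter} applies to every filter. The complement contributes $O(1)$ to the regret.

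We claim that whenever round $t$ reaches level $s$, the set $\cA$ contains a node $\nu$ with $v_t^\circ\in\cV_\nu$, and that this node is not removed. This is clear for $s=0$. If it holds at level $s-1$, then one child of that node contains $v_t^\circ$. By Lemmas~\ref{lem:pivot} and~\ref{lem:tree}, all candidates of this child have regret at most $\eps_s+2\eps\le3\eps_s$. So the hypothesis of Lemma~\ref{lem:filter} holds at level $s$, and the filter keeps all sentinels of the child. This proves the claim.

After the removal step at level $s\ge1$, the sentinels of the remaining nodes have regret at most $12\eps_s$. By Lemma~\ref{lem:sentinel}, all of their candidates have regret at most $32\eps_s$. The same bound is trivial at level $0$. We now add up three kinds of rounds.
\begin{itemize}
\item \emph{Rounds claimed by filters.} The level-$s$ filter sees at most $4N_s$ distinct bids. By Lemmas~\ref{lem:filter} and~\ref{lem:tree}, these rounds cost $\sum_s\tO(N_sd/\eps_s)=\tO(d\eps^{-3/2})$.
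\item \emph{Probes.} Under censored feedback, a probe for $\nu$ gives a sample to every candidate of $\nu$ that still needs one. So level $s$ has at most $N_sm_s$ probes, and the total cost is at most $\sum_s32\eps_sN_sm_s=\tO(\eps^{-3/2})$. Under binary feedback, level $s$ has at most $|\cB|m_s$ probes, and the total cost is $\tO(\eps^{-2})$.
\item \emph{All other rounds.} These pass the level-$S$ filter, and cost at most $32\eps T$ in total.
\end{itemize}
Choose $S$ so that $\eps\asymp(d/T)^{2/5}$ under censored feedback, and $\eps\asymp\max\{(d/T)^{2/5},T^{-1/3}\}$ under binary feedback. This gives the two bounds. The grids, the tree and the matrices all have polynomial size.
\end{proof}

\section{Conclusion and Future Directions}

JVEB does not need unconfoundedness. If the exchange reports the minimum bid to win, a bidder can learn to correct for arbitrary selection on the rank of the HOB, at the same rate as if there were no selection. If the exchange hides it from the winner, the regret exponent rises to $3/5$ under monotone dependence and to $2/3$ in general.

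Two questions remain. For context-dependent HOBs, the policy of Theorem~\ref{thm:full} enumerates a cover of $\cF$, and we do not know whether its bound can be attained in polynomial time for linear effects. Also, our results for censored and binary feedback assume i.i.d.\ HOBs. The corresponding rates for linear HOBs are open.

\appendix

\section{Proofs of Main Lemmas}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:rank}}
Drop the index $t$. Right-continuity gives $\hG(\hb(q))\ge q$, so $G(\hb(q))\ge q-\delta$. For $0\le b<\hb(q)$ we have $G(b)<q+\delta$. Since $G$ is continuous and $G(0)=0$, it follows that $G(\hb(q))\le q+\delta$. As $K$ is $1$-Lipschitz, \eqref{eq:payoff} gives
\[
\bar r(\hb(q))-\E_t[v_{t,0}]\ge\psi(q)-2\delta.
\]
Let $b^*$ maximize $\bar r$, and let $z$ be the largest point of $\cQ$ with $z\le\hG(b^*)$. Then $\hb(z)\le b^*$ and $|z-G(b^*)|\le\delta+1/T$. Hence
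\[
\psi(z)\ge K(z)-zb^*\ge\bar r(b^*)-\E_t[v_{t,0}]-2(\delta+1/T).
\]
Combining the two displays proves the lemma.\qed

\subsection{Proof of Lemma~\ref{lem:bet}}
In \eqref{eq:update} we have $|\mathsf{s}_t(\cdot)|\le2|I|$ and $|y_t(I)-\hK_t(I)|\le3$. The fraction is therefore at most $6/52$ in absolute value, and the weights stay positive. By \eqref{eq:balance}, their sum stays equal to one.

Let $f^*$ be a member of the cover within $1/T$ of $f_I$. Fix an accurate round, condition on $I$ being covered, and write $\hK=\hK_t(I)$, $y=y_t(I)$ and $\sigma=\mathsf{s}_t(|I|f^*(x_t)-\hK)$. Since $|K_t(I)-|I|f^*(x_t)|\le1/T$ and $\rho_t\ge\mu_t+1/T$, we have $e_t(I)\le|\sigma|$.

Suppose $\sigma\ne0$. By \eqref{eq:moments}, the mean of $y$ is within $\mu_t$ of $|I|f^*(x_t)$. Hence
\[
\E[\sigma(y-\hK)]\ge|\sigma|(|\sigma|+\mu_t)-|\sigma|\mu_t=\sigma^2.
\]
Moreover, $\sigma\ne0$ forces $\mu_t<2|I|$, and so $\delta_t<|I|$. Then \eqref{eq:moments} gives $\E[y^2]\le12|I|$, and
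\[
\E[(y-\hK)^2]\le24|I|+2|I|^2\le26|I|.
\]
Since $\log(1+a)\ge a-a^2$ for $|a|\le1/2$, the expected increase of $\log\omega(f^*)$ is at least
\[
\frac{\sigma^2}{52|I|}-\frac{26|I|\sigma^2}{(52|I|)^2}=\frac{\sigma^2}{104|I|}\ge\frac{e_t(I)^2}{104|I|}.
\]
This also holds when $\sigma=0$. Multiply by the probability $w_t(I)$ of covering $I$, and sum over accurate rounds. These rounds form an initial segment of $[T]$. The quantity $\log\omega(f^*)$ starts at $-\log\cN$ or above and never exceeds $0$, which gives \eqref{eq:budget}.\qed

\subsection{Proof of Lemma~\ref{lem:sq}}
Either all rounds of an epoch are accurate or none is, and this is determined when the epoch starts. Fix an accurate epoch with error level $\delta$. If $|I|<4\delta$, then $|\hK_t(I)-K_t(I)|\le2|I|<\rho_t$, so $e_t(I)=0$.

Now let $|I|\ge4\delta$. The interval $I'$ defined after \eqref{eq:label} is constant during the epoch, and its endpoints are within $\delta$ of those of $I$. Thus $|I'|\ge|I|/2$, and
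\[
\big|K_t(I)-|I|f_{I'}(x_t)\big|\le|K_t(I)-K_t(I')|+\big||I'|-|I|\big|\le4\delta.
\]
If $\widehat f_t$ is the oracle's prediction, it follows that
\[
e_t(I)^2\le|I|^2\big(\widehat f_t-f_{I'}(x_t)\big)^2\le2|I|\,|I'|\big(\widehat f_t-f_{I'}(x_t)\big)^2.
\]
The oracle receives an example with probability $w_t(I)|I'|$. Given that it does, the label has mean $f_{I'}(x_t)$, so its expected excess square loss over $f_{I'}$ is $(\widehat f_t-f_{I'}(x_t))^2$. Its regret guarantee gives
\[
\E\sum_{t\text{ in the epoch}}w_t(I)\,|I'|\big(\widehat f_t-f_{I'}(x_t)\big)^2\le R_{\rm sq}.
\]
Summing over at most $J+1$ epochs proves the lemma.\qed

\subsection{Proof of Lemma~\ref{lem:design}}
For distributions $p,p'$ on $\cQ$, let $F(p,p')$ be the average of the left side of \eqref{eq:design} over $z\sim p'$. The function $F$ is continuous, convex in $p$ and linear in $p'$. By the minimax theorem,
\[
\min_p\max_{p'}F(p,p')=\max_{p'}\min_pF(p,p')\le\max_pF(p,p).
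\]
In $F(p,p)$ the terms with $D_t$ cancel, by antisymmetry. Let $c_z=1/T+p[0,z]$. Since $a\le-\log(1-a)$ for $a\in[0,1)$,
\[
\sum_z\frac{p(z)}{c_z}\le\sum_z\log\frac{c_z}{c_z-p(z)}=\log(1+T),
\]
where the last sum telescopes. The second term of $\Gamma_p$ obeys the same bound. Hence $\min_p\max_{p'}F(p,p')\le2\eta\log(1+T)$.

The objective $\max_{p'}F(\cdot,p')$ is convex and $\mathrm{poly}(T)$-Lipschitz on a simplex of dimension $O(T)$. The projected subgradient method minimizes it to accuracy $\eta\log(1+T)$ in polynomial time.\qed

\subsection{Proof of Lemma~\ref{lem:filter}}
\textbf{(Independence)} Draw a fair sign $Z_t$ for every round, and let $\zeta_t=(M_t,v_{t,0},v_{t,1},Z_t)$. These vectors are independent. Fix a stage, and let $\Phi$ be the set of rounds claimed by earlier modules. Whether $t\in\Phi$ is determined by the vectors $\zeta_\tau$ with $\tau\in\Phi$ and $\tau<t$. So for each fixed set $\Phi_0$, the event $\{\Phi=\Phi_0\}$ depends only on $(\zeta_\tau)_{\tau\in\Phi_0}$.

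Condition on $\Phi$ and $(\zeta_\tau)_{\tau\in\Phi}$. The remaining $\zeta_t$ keep their original product law. All inputs of the stage are now fixed. Its decision to claim a round depends on $A$ but not on $g$, so the rounds it claims and their features $\phi_\tau$ are fixed as well. By \eqref{eq:pair}, the labels $2Z_\tau r_\tau\in[-2,2]$ are independent with means $\vartheta^\top\phi_\tau$.

\medskip\noindent\textbf{(Accuracy)} For any $\phi=\phi_t(b,b')$, the values of $A$ and $g$ in round $t$ satisfy
\[
\phi^\top A^{-1}g-\phi^\top\vartheta=\sum_\tau(\phi^\top A^{-1}\phi_\tau)(2Z_\tau r_\tau-\vartheta^\top\phi_\tau)-\frac{\phi^\top A^{-1}\vartheta}{|\cB|}.
\]
Since $\|\vartheta\|_2^2\le2|\cB|$ and $A\succeq\mathrm{Id}/|\cB|$, the last term is at most $\sqrt2\|\phi\|_{A^{-1}}$ in absolute value. Also $\sum_\tau(\phi^\top A^{-1}\phi_\tau)^2\le\|\phi\|_{A^{-1}}^2$. Apply Hoeffding's inequality and a union bound over $t,b,b'$. With probability at least $1-T^{-3}$, the error is always at most $\beta\|\phi\|_{A^{-1}}$. With probability at least $1-T^{-2}$, this holds at all stages.

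\medskip\noindent\textbf{(Elimination)} When a stage with accuracy $\alpha\ge\eps$ produces an output, all its estimates of payoff differences within its input have error at most $\alpha$. A bid with regret at most $\eps$ is estimated to trail any other bid by at most $\eps+\alpha\le2\alpha$, so it is kept. Every kept bid trails such a bid by at most $3\alpha$, and so has regret at most $4\alpha$. Induction over the stages proves (1). It also shows that the bids entering a stage with accuracy $\alpha$ have regret at most $8\alpha$. For the first stage this holds because $\alpha\ge1$.

\medskip\noindent\textbf{(Cost)} Each claimed round multiplies $\det A$ by at least $1+\alpha^2/\beta^2$. The features have norm at most $2$ and span at most $N(d+1)$ dimensions. Hence $\log\det A$ grows by at most $N(d+1)\log(1+4T|\cB|)$. The stage therefore claims $\tO(Nd/\alpha^2)$ rounds, with total regret $\tO(Nd/\alpha)$. Summing over the stages proves (2).\qed

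\subsection{Proof of Lemma~\ref{lem:pivot}}
Let $b^*$ maximize $\bar r_t$. The function $K_t$ is convex and $1$-Lipschitz on $[0,1]$, so it has a subgradient $v\in[-1,1]$ at $G(b^*)$. Thus $K_t(G(b^*))-K_t(G(b))\le v\,(G(b^*)-G(b))$ for every $b$. By \eqref{eq:payoff},
\[
\reg_t(b)\le G(b^*)(v-b^*)-G(b)(v-b).
\]
Replacing $v$ by the nearest $v_t^\circ\in\cV$ changes the right side by at most $\eps$. It remains to show that $G(b^*)(v_t^\circ-b^*)\le V(v_t^\circ)+\eps$. If $v_t^\circ\le b^*$, this holds because the bid $0$ gives $V\ge0$. Otherwise, round $b^*$ up to $b'\in\cB$. Then
\[
G(b')(v_t^\circ-b')\ge G(b')(v_t^\circ-b^*)-\eps\ge G(b^*)(v_t^\circ-b^*)-\eps,
\]
which completes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:tree}}
\textbf{(Validity)} Let $\nu$ be valid at level $s$, and write $\xi=\xi_s$. For $v\in\cV_\nu$, the maximum that defines $V(v)$ is attained in $B_\nu$. Since $|v-b|\le2$, \eqref{eq:probe} gives $|\hgap_v(b)-\gap_v(b)|\le4\xi$ on $B_\nu$. So $\widehat B(v)$ contains a bid with $\gap_v=0$, and all its members have $\gap_v\le8\xi$. By compatibility, all gaps within a child are at most $32\xi=\eps_{s+1}$. Hence the children satisfy \eqref{eq:valid}.

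\medskip\noindent\textbf{(Counting)} The nodes of one level have disjoint runs. Call a node at level $s+1$ \emph{full} if it is not the last child of its parent. At most $N_s$ nodes are not full. The run of a full node becomes incompatible when the next point is appended. So the extended run contains two points $v,v'$, and there is a bid $b$, such that
\[
\gap_{v'}(b)\le8\xi,\qquad\gap_v(b)>24\xi.
\]
Fix one such witness $(v,v',b)$ for each full node. Its \emph{type} is the sign of $v-v'$, which is nonzero.

Take two full nodes of the same type, possibly with different parents. Let their witnesses be $(v_1,v_1',b_1)$ and $(v_2,v_2',b_2)$, with the first run to the left of the second. Then $\max\{v_1,v_1'\}\le\min\{v_2,v_2'\}$.
\begin{itemize}
\item If the type is positive, then $v_1'<v_1\le v_2'$. Convexity of $v\mapsto\gap_v(b_1)$ gives $\gap_{v_2'}(b_1)>24\xi$.
\item If the type is negative, then $v_1'\le v_2<v_2'$. Convexity of $v\mapsto\gap_v(b_2)$ gives $\gap_{v_1'}(b_2)>24\xi$.
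\end{itemize}
In both cases $v_1'<v_2'$. Expanding the definition of the gaps, and using their nonnegativity,
\[
(v_2'-v_1')\big(G(b_2)-G(b_1)\big)=\gap_{v_2'}(b_1)+\gap_{v_1'}(b_2)-\gap_{v_1'}(b_1)-\gap_{v_2'}(b_2)>8\xi.
\]
Now list the $m$ full nodes of one type from left to right. Both $v_i'\in[-1,1]$ and $G(b_i)\in[0,1]$ increase along the list. By the Cauchy--Schwarz inequality,
\[
(m-1)\sqrt{8\xi}\le\sum_{i<m}\sqrt{(v_{i+1}'-v_i')\big(G(b_{i+1})-G(b_i)\big)}\le\sqrt2.
\]
There are two types, so $N_{s+1}\le N_s+2+\xi_s^{-1/2}$. With $N_0=1$, summing this recursion gives $N_s=O(\eps_s^{-1/2})$.\qed

\subsection{Proof of Lemma~\ref{lem:sentinel}}
Write $\hG=\hG^{(s-1)}$, fix any $v\in\cV_\nu$, and define
\[
h(q)=K_t(q)-vq+V(v)+\E_t[v_{t,0}]-\max_{b'\in[0,1]}\bar r_t(b').
\]
This function is convex and $2$-Lipschitz on $[0,1]$. By \eqref{eq:payoff}, $h(G(b))=\gap_v(b)-\reg_t(b)$. Validity of $\nu$ and \eqref{eq:probe} therefore give
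\begin{equation}\label{eq:h}
\big|h(\hG(b))+\reg_t(b)\big|\le\eps_s+2\xi_{s-1}\le2\eps_s\qquad\text{for all }b\in B_\nu.
\end{equation}
Let $b\in B_\nu$ have $q=\hG(b)\le c$. Let $q_1$ be the largest value of $\hG$ on $B_\nu$ that is at most $c$, and let $q_2$ be its largest value on $B_\nu$. Both are attained by sentinels. Since $q\le q_1\le c\le(q+q_2)/2$, we can write $q_1=\lambda q+(1-\lambda)q_2$ with $\lambda\in[1/2,1]$. By \eqref{eq:h}, $h(q_1)\ge-\gamma-2\eps_s$ and $h(q_2)\le2\eps_s$. Convexity gives
\[
\lambda h(q)\ge h(q_1)-(1-\lambda)h(q_2)\ge-\gamma-3\eps_s.
\]
So $h(q)\ge-2\gamma-6\eps_s$, and \eqref{eq:h} gives $\reg_t(b)\le2\gamma+8\eps_s$. The case $\hG(b)\ge c$ is symmetric and uses the other two sentinels.\qed

\section{Proof of Lower Bounds}\label{app:lower}

We use the standard testing argument of \cite{ACFS02} in the following form.

\begin{lemma}\label{lem:needle}
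Consider a block of $n$ rounds, environments $0,1,\dots,N$ that agree before the block, and disjoint bid sets $C_1,\dots,C_N$. Within the block, suppose that the KL divergence from the one-round feedback law of environment $0$ to that of environment $j$ is at most $\kappa$ for bids in $C_j$, and zero for other bids. Let $n_j$ be the number of bids in $C_j$ during the block. If $N\ge4$ and $\kappa n\le N/8$, then $\frac1N\sum_{j=1}^N\E^{(j)}[n_j]\le n/2$, where $\E^{(j)}$ refers to environment $j$.
\end{lemma}

\begin{proof}
By the chain rule and Pinsker's inequality, $\E^{(j)}[n_j]\le\E^{(0)}[n_j]+n\sqrt{\kappa\,\E^{(0)}[n_j]/2}$. Average over $j$, using $\sum_jn_j\le n$ and Jensen's inequality. The result is at most $n/N+n\sqrt{\kappa n/(2N)}\le n/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}(i) and (ii)}
It suffices to consider censored feedback, which determines binary feedback.

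\medskip\noindent\textbf{(Construction)} Let $M_t=1/4+U_t/16$ with $U_t$ uniform, and let $\tau_0(u)=1/4+u/8$. The bid of rank $q$ has expected payment $q/4+q^2/16=\int_0^q\tau_0$. So under the effect $\tau_0$, every bid up to $5/16$ has payoff zero, and higher bids have negative payoff.

Divide $[1/2,1]$ into $N$ cells of width $\ell=1/(2N)$. For an amplitude $a\le1/8$, let $\chi_j(u)=a\sin(2\pi(u-u_j)/\ell)$ on the $j$th cell, where $u_j$ is its left endpoint, and let $\chi_j=0$ elsewhere. The integral $\int_0^q\chi_j$ is nonnegative, vanishes unless $q$ is inside the cell, and has maximum $\eps=a\ell/\pi$.

Use $d-1$ blocks of $n=\lfloor T/(d-1)\rfloor$ rounds. In block $i$ let $x_t=(\mathbf e_1+\mathbf e_{i+1})/\sqrt2$, and in any leftover rounds let $x_t=\mathbf e_1/\sqrt2$. For $\mathbf j\in[N]^{d-1}$, set
\[
\theta(u)=\sqrt2\,\big(\tau_0(u),\chi_{j_1}(u),\dots,\chi_{j_{d-1}}(u)\big).
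\]
Given $U_t=u$, let $v_{t,1}$ be Bernoulli with mean $\theta(u)^\top x_t\in[1/8,1/2]$. Let $C_j$ be the set of bids whose rank is inside the $j$th cell. In block $i$, every bid outside $C_{j_i}$ has regret at least $\eps$. Call such a bid a \emph{miss}.

\medskip\noindent\textbf{(Information)} Compare block $i$ with the environment in which $\chi_{j_i}$ is replaced by zero. After a loss, the feedback has the same law in both. For a bid of rank $q$, the two remaining observations are a win with $Y_t=1$ and a win with $Y_t=0$. Their probabilities are $K_t(q)$ and $q-K_t(q)$. These change only for bids in $C_{j_i}$, and then by at most $\eps$. For such bids $q\ge1/2$, so $K_t(q)\ge1/16$ and $q-K_t(q)\ge1/4$. Bounding the KL divergence by the $\chi^2$ divergence, we may take $\kappa=20\eps^2$. Choose the parameters as follows:
\[
\begin{array}{llll}
\text{for (i):}&N=\lceil n^{1/3}\rceil,&a=1/8,&\eps=1/(16\pi N);\\[2pt]
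\text{for (ii):}&N=\lceil n^{1/5}\rceil,&a=\ell/(16\pi),&\eps=1/(64\pi^2N^2).
\end{array}
\]
In both cases $\kappa n\le N/8$, and $N\ge4$ if $C$ is large. Draw $\mathbf j$ uniformly, and apply Lemma~\ref{lem:needle} to each block with the other indices fixed. The expected number of misses is at least $n(d-1)/2$.

\medskip\noindent\textbf{(Admissibility)} We have $\|\theta(u)\|_2^2\le2\big(9/64+\sum_i\chi_{j_i}(u)^2\big)$.

In case (ii), $T\ge Cd^{7/2}$ gives $N\ge\sqrt d$. The sum is then at most $da^2\le1/64$, and the norm bound holds for every $\mathbf j$. Each $\chi_j$ is Lipschitz with constant $2\pi a/\ell=1/8$, so $\tau_0+\chi_j$ is nondecreasing and Assumption~\ref{ass:mono} holds.

In case (i), the norm bound holds whenever the indices $j_i$ are distinct. Since $T\ge Cd^7$ gives $N\ge2d^2$, this fails with probability at most $d^2/(2N)\le1/4$.

The number of misses never exceeds $n(d-1)$. So in both cases some admissible $\mathbf j$ has at least $n(d-1)/4\ge T/8$ expected misses. Its regret is at least $\eps T/8$, which is $\Omega(d^{1/3}T^{2/3})$ in case (i) and $\Omega(d^{2/5}T^{3/5})$ in case (ii).\qed

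\subsection{Proof of Theorem~\ref{thm:lower}(iii)}
Let $x_t=\theta(u)=\mathbf e_1$ and $v_{t,1}\equiv1$. Let $G_0(b)=\min\{4b,\,1/(2-2b),\,1\}$. The payoff $G_0(b)(1-b)$ is at most $1/2$, with equality on $[1/4,3/8]$. Divide this interval into $N=\lceil T^{1/3}\rceil$ equal cells $C_j$. Let $G_j$ be $G_0$ plus a tent on $C_j$, with slopes $\pm1/2$ and height $1/(32N)$.

On $[1/4,3/8]$ we have $G_0'\ge8/9$. So $G_j$ is a $4$-Lipschitz CDF, with values in $[2/3,4/5]$ on that interval. Under $G_j$, every bid outside $C_j$ has regret at least $1/(64N)$. The binary feedback differs from that under $G_0$ only for bids in $C_j$, where the KL divergence is at most $\frac{25}{4}(32N)^{-2}\le1/(8N^2)$. Lemma~\ref{lem:needle} with $n=T$ shows that some $G_j$ forces regret at least $T/(128N)=\Omega(T^{2/3})$.\qed

\end{document}
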